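# HIDDEN CONVEXITY AND COMPLEXITY OF φ-DIVERGENCE PENALTIES IN CONVEX STOCHASTIC PROGRAMS WITH LOG-CONCAVE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The φ-divergence penalty of Ben-Tal and Teboulle turns a stochastic program into a deterministic one, which is in general nonconvex. We study it for constraints that are jointly convex in the decision and in a log-concave random vector. For bounded Lipschitz data with a Slater point, and for every φ, a randomized algorithm solves the program globally, to any fixed accuracy ε, at a cost polynomial in the dimensions. For smooth φ whose utility has monotone risk aversion, we determine exactly when the penalty is always convex, and exactly when the cost can also be made polynomial in 1/ε. Among the power divergences the threshold is the relative entropy. Orders α ≥ 1 give convex programs, while for α < 1 the optimal dependence on the accuracy is exp(Θ(log²(1/ε))). The lower bounds hold in the oracle model and use no unproved hypothesis.

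**Key Words:** Stochastic Programming, φ-divergence, Certainty Equivalent, Log-Concavity, Risk Aversion, Global Optimization, Oracle Complexity.

## 1. Introduction

The subject of this paper is the stochastically constrained program

$$\text{(SP)}\qquad \inf\{g_0(x):\ g(x,b)\le0,\ x\in D\},$$

with $D\subset\mathbb R^n$, $g=(g_1,\dots,g_m)$, and a random vector $b\in\mathbb R^k$. Extending the entropic penalty of [5], Ben-Tal and Teboulle [6] replaced it by

$$(\mathrm{DP})_\phi\qquad \inf_{x\in D}\{g_0(x)+P_\phi(x)\}.$$

The penalty $P_\phi(x)$ measures, in φ-divergence, how far the law of $b$ must be moved for the constraints to hold in the mean. They expressed it through a utility function and a certainty equivalent,

$$u(t)=\inf_{z\ge0}\{\phi(z)+tz\},\qquad S(X)=\sup_{\eta\in\mathbb R}\{\eta+Eu(X-\eta)\},\tag{1.1}$$

by the formula

$$P_\phi(x)=\sup_{y\ge0}S(y^Tg(x,b)).\tag{1.2}$$

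We take (1.2) as the definition, and absorb the penalty parameter into $g_0$.

For random right-hand sides, [6] shows that $(\mathrm{DP})_\phi$ is a convex program with a strong dual. For general constraints, (1.2) composes the *concave* functional $S$ with a *convex* function of $x$, and convexity can be lost. This separates the model from distributionally robust optimization [10], [12], where the law is chosen adversely and convexity is automatic. Models in which the law is chosen favorably have reappeared as Rockafellian relaxation [17] and as distributionally favorable optimization, which is NP-hard in general [9].

We work under Prékopa's hypotheses for chance constraints: **$g$ is jointly convex in $(x,b)$, and $b$ has a log-concave density.** They cover, for instance, linear recourse costs with random demands and completion times of project networks. They exclude random coefficients that multiply $x$. Three questions arise:

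1. For which utilities is $(\mathrm{DP})_\phi$ a convex program?
2. For an arbitrary utility, can it be solved globally without a cost exponential in the dimension?
3. For which utilities can it be solved in fully polynomial time?

Section 2 collects the tools. Section 3 shows that the program is convex when $u(\infty)-u$ is finite and log-concave. This is McCann's condition for displacement convexity [14], [1, §9.4], and the convexity statement could also be derived from that theory. The main results concern the utilities to which it does not apply.

In Section 4 we prove that, for **every** φ, bounded data and bounded multipliers, the penalty is uniformly close to a minimum of convex functions whose number does not depend on $n$, $k$ or $m$. Section 5 turns this into a randomized global algorithm for bounded Lipschitz instances with a Slater point. Its cost is polynomial in the dimensions. It is quasi-polynomial in $1/\varepsilon$ when φ grows at least like $z^{1+\delta}$, or when $\phi'$ converges at infinity at a power rate.

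Section 6 gives lower bounds in the oracle model. For smooth kernels with monotone risk aversion, they complete the answers to the first and third questions:

- The penalty is always convex if and only if risk aversion is nondecreasing.
- A fully polynomial scheme exists if and only if $u$ is a constant minus a *finite* sum of convex, nonincreasing, log-concave functions. This can be read off from $z\phi''(z)$.

For the Hellinger and Burg divergences the quasi-polynomial bound is optimal up to the constant in the exponent. For a kernel growing like $z\sqrt{\log z}$, the cost is exponential in a power of $1/\varepsilon$.

Several techniques are borrowed. Proving convexity of a marginal by differentiating twice follows Brascamp and Lieb [8]. Enumerating a few nonconvex variables follows Vavasis [18]. Li and Deshpande [11] split a utility into simple terms, which in their case are exponentials. Hiding an optimum under a small bump is the device of Nemirovski and Yudin [15].

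## 2. The Certainty Equivalent and the Quantiles of a Convex Cost

Let Φ be the class of lower semicontinuous convex functions $\phi:[0,\infty)\to[0,\infty]$ that vanish at 1 and are finite near 1. Put $\phi'(\infty)=\lim_{z\to\infty}\phi(z)/z$. The utility $u$ is concave and nondecreasing, with $u(0)=0$ and $u(t)\le t$. It equals $-\infty$ to the left of $t_*=-\phi'(\infty)$.

Throughout, $D$ and $g_0$ are convex, $b$ has a log-concave density, and each $g_i$ is jointly convex and is integrable in $b$.

For bounded $X$ we have the duality formula [6], [7]

$$S(X)=\inf\{E[fX]+E\phi(f):\ f\ge0,\ Ef=1\}.\tag{2.1}$$

Let $q_X$ be the lower quantile function of $X$, with $q_X(0)=\operatorname{ess\,inf}X$. The supremand in (1.1) is nondecreasing for $\eta\le q_X(0)$ and nonincreasing for $\eta\ge\operatorname{ess\,sup}X$. So if $|X|\le M$, we may restrict $\eta$ to $[-M,M]$, or alternatively to

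$$0\le\eta-q_X(0)\le\min\{2M,\phi'(\infty)\}.\tag{2.2}$$

For any probability density $\rho$ on $[0,1]$, the definition of $u$ gives

$$S(X)\le\int_0^1\big(q_X\rho+\phi(\rho)\big).\tag{2.3}$$

If $\rho$ is the nonincreasing rearrangement of a density $f$, the Hardy–Littlewood and Chebyshev inequalities give

$$\int_0^1q_X\rho\le\min\{E[fX],\,EX\}.\tag{2.4}$$

For nonincreasing $\rho\ge0$, the left side of (2.4) is concave in $X$.

We use two classical results.

- **Prékopa's theorem** [16]. Integrating a log-concave function over some of its variables gives a log-concave function of the others.
- **The minimax theorem** [3, §6.2]. Let $K(a,y)$ be real-valued, convex in $a$ on a convex set, and concave and continuous in $y$ on a closed convex subset of $\mathbb R^m$. If some $K(a,\cdot)$ has compact upper level sets, then $\inf_a\sup_yK=\max_y\inf_aK$.

**Lemma 2.1.** If $G(x,b)$ is jointly convex, then $q_{G(x,b)}(e^s)$ is jointly convex in $(x,s)$ for $s\le0$. Also $q_{G(x,b)}(0)$ is convex in $x$.

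*Proof.* By Prékopa's theorem, $F(x,a)=\Pr\{G(x,b)\le a\}$ is log-concave. The epigraph of the first function is the convex set $\{(x,s,a):F(x,a)\ge e^s\}$. Letting $s\to-\infty$ gives the second claim. □

Call φ *smooth* if it is $C^2$ on $(0,\infty)$ with $\phi''>0$. The marginal utility $w=u'$ is then the inverse of $z\mapsto-\phi'(z)$, and $w(0)=1$. Put

$$\tau(z)=z\phi''(z).$$

Where $w>0$, the Arrow–Pratt risk aversion is $A=-w'/w=1/\tau(w)$. Hence $A$ is nondecreasing exactly when τ is nondecreasing, and nonincreasing exactly when τ is nonincreasing. The *power divergence of order α* has τ proportional to $z^{\alpha-1}$.

Table 2.1 lists what the results below give for some kernels. Its last column refers to the model of Section 5.

| Kernel | $\tau(z)$, up to a factor | Always convex | Dependence on $1/\varepsilon$ |
|---|---|---|---|
| Order $\alpha>1$, including $\chi^2$ | $z^{\alpha-1}$ | yes | polynomial |
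| Kullback–Leibler | $1$ | yes | polynomial |
| $u$ a mixture of two distinct exponential utilities | decreasing | no | polynomial |
| Order $\alpha<1$, including Hellinger and Burg | $z^{\alpha-1}$ | no | $\exp\Theta(\log^2(1/\varepsilon))$ |
| Jensen–Shannon; Jeffreys | $1/(1+z)$; $1+1/z$ | no | not polynomial |
| The kernel of Theorem 6.2(b) | $\sim(\log z)^{-1/2}$ | no | $\exp(\varepsilon^{-\Theta(1)})$ |

**Table 2.1.** Convexity and complexity of $(\mathrm{DP})_\phi$.

## 3. Convexity and Duality for General Constraints

A *simple loss* is a nonconstant function $\ell:\mathbb R\to[0,\infty)$ that is convex, nonincreasing and log-concave. It decays at least exponentially at $+\infty$ and grows at most exponentially at $-\infty$.

The *rank* of φ is the least $d$ such that $u=c-\ell_1-\dots-\ell_d$ for a constant $c$ and simple losses $\ell_j$. It is infinite if there is no such representation. For $\nu\ge0$ put

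$$S_{\ell,\nu}(X)=\sup_\eta\{\nu\eta-E\ell(X-\eta)\}.\tag{3.1}$$

**Lemma 3.1.** If ℓ is a simple loss, $\nu>0$, and $G$ is jointly convex, then $S_{\ell,\nu}(G(x,b))$ is convex in $x$.

*Proof.* The function $\ell(G(x,b)-\eta)$ is log-concave in $(x,\eta,b)$. Hence $H(x,\eta)=E\ell(G(x,b)-\eta)$ has convex upper level sets. The inequality $S_{\ell,\nu}(G(x,b))\le a$ says that $H(x,\eta)\ge\nu\eta-a$ for all η. As $H\ge0$, this is equivalent to

$$H\big(x,(a+v)/\nu\big)\ge v\quad\text{for all }v>0.$$

Each of these conditions defines a convex set of pairs $(x,a)$. □

**Theorem 3.1.** Let φ have rank one.

(a) $P_\phi$ is convex.

(b) Suppose also that $g(x,b)$ is bounded for each $x$, and that $E[fg(\hat x,b)]<0$ for some $\hat x\in D$ and some density $f$ with $E\phi(f)<\infty$. Then

$$\inf(\mathrm{DP})_\phi=\max_{y\ge0}\ \inf_{x\in D}\ S\big(g_0(x)+y^Tg(x,b)\big).$$

*Proof.* By Lemma 3.1, $K(x,y)=g_0(x)+S(y^Tg(x,b))$ and $K-g_0$ are convex in $x$, which gives (a). In (b), $K$ is finite, concave and continuous in $y$. By (2.1), $K(\hat x,y)\to-\infty$ as $|y|\to\infty$ with $y\ge0$. The minimax theorem applies. □

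**Example 3.1** [Nondecreasing risk aversion]. Let φ be smooth with τ nondecreasing. Then $\phi(0)<\infty$ and $u$ is finite. Put $\ell=\phi(0)-u$. Where $\ell>0$, writing $z=w(t)$, we have

$$\ell=\int_0^z\tau,\qquad \ell'=-z,\qquad \ell''=z/\tau(z).$$

Log-concavity of ℓ thus amounts to

$$\tau(z)\ge\frac1z\int_0^z\tau,\tag{3.2}$$

which holds. So φ has rank one.

**Example 3.2** [Loss of convexity]. Let φ be smooth with $\phi(0)<\infty$. Let $b$ have density $e^b$ on $(-\infty,0]$, and let $g(x,b)=(b-x)_+$ for $x<0$. Letting $y\uparrow\infty$ in (1.2) gives

$$P_\phi(x)=e^x\phi(e^{-x})+(1-e^x)\phi(0).$$

Its second derivative is $\tau(z)-z^{-1}\int_0^z\tau$ at $z=e^{-x}$. So convexity of the penalty in all instances requires (3.2) for every $z>1$.

## 4. A Representation of the Penalty by Convex Functions

Fix $Y>0$, put $\mathcal Y=\{y\ge0:\sum y_i\le Y\}$, and let $P^Y$ be (1.2) with $y$ restricted to $\mathcal Y$. In this section $0<\varepsilon\le\frac12$, $M\ge1/\varepsilon$, and $|y^Tg|\le M$ for all $y\in\mathcal Y$. By (2.1) and the minimax theorem,

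$$P^Y(x)=\inf_f\ \max_{y\in\mathcal Y}\{E[f\,y^Tg(x,b)]+E\phi(f)\}.\tag{4.1}$$

A functional Σ *preserves convexity* if $\Sigma(G(x,b))$ is convex in $x$ for every bounded jointly convex $G$ and every log-concave $b$. We consider finite functionals that are infima of expressions

$$\nu_0q_X(0)+\int_0^1q_X\rho+\text{const},\tag{4.2}$$

where $\nu_0\ge0$, $\rho\ge0$ is nonincreasing, and $\nu_0+\int\rho\le1$. Such functionals are concave and 1-Lipschitz in the supremum norm.

A *cover* is a finite family $\{S_\theta\}$ of these functionals, each preserving convexity, such that in every instance

$$\Big|P^Y(x)-\min_\theta P_\theta(x)\Big|\le2\varepsilon,\qquad\text{where}\quad P_\theta(x):=\max_{y\in\mathcal Y}S_\theta(y^Tg(x,b)).$$

Each $P_\theta$ is convex.

The next lemma is the main step. Once the probability level and the density are confined to bounded ratios, and the mass is fixed, *every* kernel preserves convexity.

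**Lemma 4.1.** Let $0<r_0<r_1\le\min\{2r_0,1\}$ and $0\le z\le z'\le\frac32z$. Let ψ be continuous and convex on $[z,z']$, and let $z\le\nu/(r_1-r_0)\le z'$. Then

$$\Sigma(X)=\min\Big\{\int_{r_0}^{r_1}\big(q_X\rho+\psi(\rho)\big):\ z\le\rho\le z',\ \int_{r_0}^{r_1}\rho=\nu\Big\}$$

preserves convexity.

*Proof.* If $\nu/(r_1-r_0)$ equals $z$ or $z'$, then ρ is constant and Lemma 2.1 suffices. Otherwise put

$$v(t)=\min_{z\le\zeta\le z'}\{\psi(\zeta)+t\zeta\},\qquad s_i=\log r_i,\qquad \Gamma(x,s)=q_{G(x,b)}(e^s).$$

Lagrange duality gives

$$\Sigma(G(x,b))=\sup_\eta\Big\{\nu\eta+\int_{s_0}^{s_1}v\big(\Gamma(x,s)-\eta\big)e^s\,ds\Big\}.\tag{4.3}$$

Here $v$ is concave with asymptotic slopes $z'$ and $z$. The function Γ is bounded, jointly convex, and nondecreasing in $s$.

We first reduce to the smooth case. It suffices to let $x$ range over an open segment, since at an endpoint Γ is at least its limit and Σ is monotone. Shrinking the rectangle of $(x,s)$ toward its center and mollifying, we approximate Γ, boundedly and at all interior points, by smooth functions with the same properties. Convolving $v$ with a narrow Gaussian approximates it uniformly, keeps its asymptotic slopes, and makes $v''<0$. The right side of (4.3) converges under both approximations.

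In the smooth case the maximizer $\eta(x)$ is unique and smooth. The second derivative of (4.3) in $x$ equals

$$\max_{\kappa\in\mathbb R}\int_{s_0}^{s_1}\big[v'\,\Gamma_{xx}-|v''|\,(\Gamma_x-\kappa)^2\big]e^s\,ds,$$

with $v'$ and $v''$ evaluated at $\Gamma-\eta(x)$. Take $\kappa=\Gamma_x(x,s_0)$ and put $I=\int_{s_0}^{s_1}\Gamma_{xx}\,ds$. Since $\Gamma_{xs}^2\le\Gamma_{xx}\Gamma_{ss}$ and $\Gamma_s(x,s_0)\ge0$, the Cauchy–Schwarz inequality gives

$$(\Gamma_x(x,s)-\kappa)^2\le I\int_{s_0}^s\Gamma_{ss}\le I\,\Gamma_s(x,s).$$

The integral $\int|v''|\,\Gamma_s\,ds$ is the total decrease of $v'$ along Γ, so it is at most $z'-z\le z/2$. The negative term is therefore at most $e^{s_1}Iz/2\le e^{s_0}Iz$. The positive term is at least $e^{s_0}Iz$. □

Let $Z_\phi(T)$ be the least integer $z\ge2$ such that

$$\phi'_+(z)\ge\min\{T,\ \phi'(\infty)-1/T\},$$

with $\phi'_+=\infty$ from the right end of the domain onward. It is finite for every $\phi\in\Phi$. It is polynomial in $T$ if, for some $\delta>0$ and all large $z$, either $\phi(z)\ge z^{1+\delta}$ or $\phi'(\infty)-\phi'_+(z)\le z^{-\delta}$.

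**Theorem 4.1.** Every $\phi\in\Phi$ has a cover with $\exp O(\log^2(MZ))$ members, where $Z=Z_\phi(2M)$. The cover depends only on φ, $M$ and ε.

*Proof. Step 1: truncation.* Put $\gamma=\min\{\phi'_+(Z),2M\}$. On $[-\gamma,\infty)$ the utility is finite and has slopes at most $Z$. Define

$$\psi(z)=\sup_{-\gamma\le t\le2M}\{u(t)-tz\}.$$

This kernel belongs to Φ, is $2M$-Lipschitz, and is affine with slope γ on $[Z,\infty)$. Its utility equals $u$ on $[-\gamma,2M]$.

Let $\tilde S$ be its certainty equivalent. Passing from $S$ to $\tilde S$ shortens the interval (2.2) by at most ε. Lowering η by ε lowers the supremand by at most ε. Thus, for $|X|\le M$,

$$S(X)-\varepsilon\le\tilde S(X)\le S(X).$$

For $\rho\ge0$ with $\int\rho\le1$, put

$$\mathcal E(X,\rho)=\Big(1-\int_0^1\rho\Big)\big(q_X(0)+\gamma\big)+\int_0^1\big(q_X\rho+\psi(\rho)\big).$$

In $\tilde S$ we have $\eta\le q_X(0)+\gamma$, so the argument for (2.3) gives $\tilde S(X)\le\mathcal E(X,\rho)$. For $|X|\le M$, $\mathcal E$ is $6M$-Lipschitz in $\rho\in L^1$.

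*Step 2: the family.* Let $1/h=\lceil6M(Z+1)/\varepsilon\rceil$, and let $J$ be a sufficiently large absolute multiple of $\log(Z/h)$. An index θ consists of:

- a partition of $[0,1]$ into at most $J$ cells $[r_{j-1},r_j]$, with endpoints in $h\mathbb Z$;
- bounds $z_j\le z_j'$ in $h\mathbb Z\cap[0,Z]$, with $z'_{j+1}\le z_j$;
- masses $\nu_j\in h^2\mathbb Z$, with $z_j\le\nu_j/(r_j-r_{j-1})\le z_j'$ and $\sum\nu_j\le1$.

In each cell we require either $z_j=z_j'$, or both $z_j'\le\frac32z_j$ and $r_j\le2r_{j-1}$. There are $(Z/h)^{O(J)}$ indices, which is the stated number.

Let $S_\theta(X)$ be the minimum of $\mathcal E(X,\rho)$ over all ρ with these bounds and masses. The minimization separates over the cells, so $S_\theta$ preserves convexity by Lemmas 2.1 and 4.1. A minimizer can be taken nonincreasing in each cell. Since the bounds are ordered, it is then nonincreasing on $[0,1]$. Hence $S_\theta$ is an infimum of expressions (4.2). Step 1 gives $P_\theta\ge P^Y-\varepsilon$.

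*Step 3: one index serves all multipliers.* Fix $x$. Apply (4.1) to ψ and rearrange a nearly optimal density. By (2.4) we obtain a nonincreasing density $\rho_0$ with

$$\mathcal E(y^Tg(x,b),\rho_0)\le P^Y(x)+\varepsilon\quad\text{for all }y\in\mathcal Y.$$

Replacing $\rho_0$ by $\rho_1=\min\{\rho_0,Z\}$ does not increase $\mathcal E$. On each grid interval of length $h$, replace $\rho_1$ by its infimum there, rounded down to $h\mathbb Z$. The resulting nonincreasing step function ρ satisfies $\|\rho-\rho_1\|_1\le(Z+1)h$. So $\mathcal E$ increases by at most ε.

Cut $[0,1]$ at $h,2h,4h,\dots$. Cut it also wherever ρ passes from one of the sets $\{0\}$ and $[(3/2)^i,(3/2)^{i+1})$, $i\in\mathbb Z$, to another. This gives at most $J$ cells, and ρ is constant on the first. The minimum, maximum and integral of ρ on each cell form an index θ for which ρ is admissible. Hence $P_\theta(x)\le P^Y(x)+2\varepsilon$. □

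By the minimax theorem, each program $\inf(g_0+P_\theta)$ has a strong dual. For an arbitrary utility, this finite family of dual pairs takes the place of Theorem 3.1. When the rank is finite, a smaller family suffices.

**Theorem 4.2.** A kernel of rank $d<\infty$ has a cover with at most $(C_\phi M/\varepsilon)^d$ members, where $C_\phi$ depends only on φ.

*Proof.* Write $u=c-\sum\ell_j$. Discard the terms that vanish at $-2M$, and replace the others by their tangents to the left of $-2M$. They remain simple losses, and $S$ is unchanged for $|X|\le M$.

Let $\bar\nu_j$ be the largest absolute slope of $\ell_j$. For $0\le\nu\le\bar\nu_j$, the functional $S_{\ell_j,\nu}$ is finite, is convex in ν, and vanishes at $\nu=0$. It preserves convexity by Lemma 3.1. By Lagrange duality and rearrangement, it is an infimum of expressions (4.2) with $\nu_0=0$ and $\int\rho=\nu$.

The conjugate of a sum of finite convex functions of η is the infimal convolution of their conjugates. Therefore

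$$S(X)=\min\Big\{S_{\boldsymbol\nu}(X):\ \sum\nu_j=1,\ 0\le\nu_j\le\bar\nu_j\Big\},\qquad S_{\boldsymbol\nu}:=c+\sum_jS_{\ell_j,\nu_j}.$$

By the minimax theorem, $P^Y=\inf_{\boldsymbol\nu}P_{\boldsymbol\nu}$.

Choose $T=O(\log(1/\varepsilon))$, $T\ge0$, with all $\ell_j(T)\le\varepsilon/(2d)$, and put $h=\varepsilon/(2d(M+T))$. The cover consists of the $S_{\boldsymbol\nu'}$ with $\nu_j'\in h\mathbb Z\cap[0,\bar\nu_j]$ and $1-dh\le\sum\nu'_j\le1$.

Insert in each term an $\eta\in[-M,M]$ that is optimal for $S$. This gives $S_{\boldsymbol\nu'}\ge S-dhM\ge S-\varepsilon$.

Conversely, let $\boldsymbol\nu'$ be $\boldsymbol\nu$ rounded down. A convex function vanishing at zero is superadditive. Taking $\eta=-M-T$ in (3.1), we get

$$S_{\ell_j,\nu_j}-S_{\ell_j,\nu'_j}\ge S_{\ell_j,\nu_j-\nu'_j}\ge-h(M+T)-\ell_j(T)\ge-\varepsilon/d.$$

So $S_{\boldsymbol\nu'}\le S_{\boldsymbol\nu}+\varepsilon$. □

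The rank is finite whenever φ is close enough to a multiple of the entropy kernel at both ends.

**Lemma 4.2.** A smooth kernel has finite rank if, for some $\tau_0,\tau_\infty\in(0,\infty)$ and $\delta>0$,

$$\tau(z)=\tau_0+O(z^\delta)\ \ (z\to0),\qquad \tau(z)=\tau_\infty+O(z^{-\delta})\ \ (z\to\infty).\tag{4.4}$$

*Proof.* We split $\sigma=-u''=Aw$ into finitely many nonnegative terms $\sigma_j$. Put $w_j(t)=\int_t^\infty\sigma_j$ and $\ell_j(t)=\int_t^\infty w_j$. It suffices that, almost everywhere,

$$\sigma_j\ell_j\le w_j^2.\tag{4.5}$$

This holds if $\sigma_j$ is log-concave, by Prékopa's theorem. It also holds if $\sigma_j$ is supported on a bounded interval and varies there by a factor of at most 2, because then $w_j(t)^2=2\int_t^\infty\sigma_jw_j\ge\sigma_j(t)\ell_j(t)$.

By (4.4), $A$ lies between positive constants. It therefore converges exponentially fast to limits $A_\pm$ at $\pm\infty$. Hence, for some $0<\theta<A_-/3$,

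$$\sigma(t)=C_\pm e^{-A_\pm t}\big(1+O(\omega^3)\big)\quad(t\to\pm\infty),\qquad \omega:=e^{-\theta|t|}.$$

Suppose that a term has the form $\sigma_j=C_\pm e^{-A_\pm t}(1-\omega+O(\omega^2))$ at one end. Two integrations give, at that end,

$$\sigma_j\ell_j/w_j^2=1-(1-\lambda)^2\omega+o(\omega),\qquad \lambda=A_\pm/(A_\pm\pm\theta).\tag{4.6}$$

Fix a large $T$. On $[T,\infty)$ take $\sigma_1=C_+e^{-A_+t}\omega$ and $\sigma_2=\sigma-\sigma_1$. The first is log-concave, and the second satisfies (4.5) by (4.6).

On $(-\infty,-T]$ take the log-concave functions

$$\sigma_3=C_-e^{-A_-t}\omega,\qquad \sigma_4^0=C_-e^{-A_-t}(1-\omega-\omega^2).$$

The remainder $\bar\sigma=\sigma-\sigma_3-\sigma_4^0$ is positive there. For $T'>T$ put $\sigma_4=\sigma_4^0+\bar\sigma\,1_{(-\infty,-T']}$. To the right of $-T'$, (4.5) is inherited from $\sigma_4^0$. The expansion (4.6) is uniform in $T'$, so (4.5) holds to the left as well once $T'$ is large.

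What remains of σ is supported on $[-T',T]$, where it is piecewise continuous and bounded away from zero. Split it over finitely many intervals on which it varies by a factor of at most 2. □

## 5. The Global Solution of $(\mathrm{DP})_\phi$

An *instance of size $R\ge1$* has the following properties:

- $D=[0,1]^n$, and $b$ has density proportional to $e^{-V}$ on $[0,1]^k$.
- The functions $V,g_0,\dots,g_m$ are convex and $R$-Lipschitz, and $|g_i|\le R$ for $0\le i\le m$.
- A point $\hat x\in D$ is given with $Eg_i(\hat x,b)\le-1/R$ for $1\le i\le m$.

An algorithm *solves* the instance if, with probability at least $2/3$, it returns an ε-optimal point of $(\mathrm{DP})_\phi$. The functions are given by value oracles. Cost counts oracle calls and operations on real numbers. The kernel is fixed, and quantities derived from it alone, such as values of $u$ or $\ell_j$, have unit cost. A *fully polynomial scheme* has cost polynomial in $n,k,m,R,1/\varepsilon$.

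We use two known randomized algorithms. Their failure probabilities can be reduced by repetition.

- **Minimization** [4]. A convex $L$-Lipschitz function on a unit cube or simplex in $\mathbb R^n$ can be minimized within δ at cost polynomial in $n,L,1/\delta$. Function values with a suitable inverse-polynomial error suffice.
- **Integration** [2], [13]. Let $K\subset[0,1]^k$ be convex, given by a membership oracle, and contain a known ball of radius $r$. Then $\int_Ke^{-V}$ can be estimated within a factor $e^{\pm\delta}$ at cost polynomial in $k,R,1/r,1/\delta$.

We first bound the multipliers.

**Lemma 5.1.** Put $Y=8R^3/\varepsilon$ and $\lambda=\varepsilon/(2R)$. If $P^Y(x)\le3R$, then $x'=(1-\lambda)x+\lambda\hat x$ satisfies

$$g_0(x')+P_\phi(x')\le g_0(x)+P^Y(x)+\varepsilon.$$

*Proof.* Let $f$ have value at most $4R$ in (4.1), and let ρ be its nonincreasing rearrangement. For $y\ge0$ with $\sum y_i=1$, the function $\xi\mapsto\int q_{y^Tg(\xi,b)}\rho$ is convex by Lemma 2.1. By (2.4), it is at most $4R/Y$ at $x$ and at most $-1/R$ at $\hat x$. It is therefore nonpositive at $x'$.

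By homogeneity the same holds for all $y\ge0$, and (2.3) gives $P_\phi(x')\le E\phi(f)$. Taking $f$ nearly optimal yields $P_\phi(x')\le P^Y(x)$. Finally, $g_0(x')\le g_0(x)+2R\lambda$. □

**Theorem 5.1.** (a) For every $\phi\in\Phi$, instances of size $R$ can be solved at cost

$$\operatorname{poly}(n,k,m)\cdot\exp O\big(\log^2(T\,Z_\phi(T))\big),\qquad T=(2R/\varepsilon)^{O(1)}.$$

(b) If φ has finite rank, there is a fully polynomial scheme.

*Proof.* Take $Y$ as in Lemma 5.1, $M=YR$, and the cover from Theorem 4.1 or 4.2.

We first evaluate $S_\theta(X)$, where $X=G(b)=y^Tg(x,b)$. Find $b_0$ minimizing $G$ within δ, and put $a_i=G(b_0)+(i+1)\delta$ for $0\le i\le N$, where $N$ is least with $a_N\ge M$. Rounding $X$ up to this grid changes it by at most $2\delta$.

Each convex set $\{G\le a_i\}$ contains a known cube of side $\delta/(M\sqrt k)$. So every $F_i=\Pr\{X\le a_i\}$ can be estimated within a factor $e^{\pm\delta}$, however small it is. Taking running maxima, capping at 1, and setting the last value to 1 turns the estimates into a distribution function with the same accuracy.

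For the rounded variable, the nonconstant part of (4.2) is

$$a_N\Lambda(1)-\delta\sum_{i<N}\Lambda(F_i),\qquad \Lambda(r)=\nu_0+\int_0^r\rho.$$

The function Λ is concave and nondecreasing, with values in $[0,1]$. A relative error in $F_i$ thus causes at most the same relative error in $\Lambda(F_i)$. The estimated distribution therefore gives $S_\theta(X)$ within $O(M\delta)$.

On this explicit distribution, $S_\theta$ is computed from (4.3) or (3.1) by one-dimensional searches. They range over intervals of length polynomial in $M$, $\log(1/\delta)$ and, in case (a), $Z$. The cost is polynomial in $M$, $1/\delta$ and, in case (a), $Z$.

The function $g_0(x)+S_\theta(y^Tg(x,b))$ is Lipschitz, convex in $x$, and concave in $y$. Two nested uses of the minimization algorithm thus minimize $g_0+P_\theta$. Do this for every θ and keep the best point. It minimizes $g_0+P^Y$ within $O(\varepsilon)$.

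Since $P^Y(\hat x)=0$, this point has $P^Y\le2R+O(\varepsilon)$. Since $P^Y\le P_\phi$, Lemma 5.1 converts it into an $O(\varepsilon)$-optimal point of $(\mathrm{DP})_\phi$. It remains to start with ε divided by a suitable constant. □

## 6. Lower Bounds and the Classification of Utilities

The lower bounds count oracle calls only, and remain valid if the oracles also return subgradients. They use one constraint and one truncated exponential random variable.

In the next two lemmas φ is smooth and τ is nonincreasing. Then $w$ is positive and $C^1$ on $(t_*,\infty)$, and $w(\infty)=0$.

A *chain of length $d$* consists of slopes and points

$$a_0>c_1>a_1>\dots>c_d>a_d>0,\qquad t_*<t_1<t_1'<\dots<t_d<t_d'$$

such that, for each $j$,

$$\int_{t_j}^{t_j'}e^{c_jt}w(t)\,dt>\frac{e^{c_jt_j}w(t_j)}{a_{j-1}-c_j}+\frac{e^{c_jt_j'}w(t_j')}{c_j-a_j}.\tag{6.1}$$

Let β be the concave piecewise linear function with $\beta(0)=0$, slope $c_j$ on $[t_j,t_j']$, and slopes $a_0,\dots,a_d$ on the complementary intervals. The chain is *balanced* if there are $t_L\in(t_*,t_1)$ and $t_R>t_d'$ with

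$$\int_{t_L}^{t_R}(w-1)\,de^{\beta}=0.\tag{6.2}$$

This integral tends to $-\infty$ as $t_R\to\infty$. So a chain is balanced if $t_d'<0$. It is also balanced if $t_*=-\infty$ and $\int_{-\infty}^0e^{a_0t}w\,dt=\infty$.

**Lemma 6.1.** Suppose there is a balanced chain of length $d\ge2$. Then $P_\phi$ is nonconvex in some instance. Moreover, there are $R$ and $\mu\in(0,1]$ such that solving all instances of size $R$ with $n=d$ and $k=m=1$ requires at least

$$\tfrac23\Big\lfloor\tfrac18\sqrt{\mu/\varepsilon}\Big\rfloor^{d-1}-1$$

oracle calls.

*Proof. Step 1: concave directions.* Write β as the minimum of its affine pieces. For $x\in\mathbb R^d$, let $\beta_x$ be the minimum obtained by adding $x_j$ to the piece of slope $c_j$. Then $G(x,s)=\beta_x^{-1}(s)$ is a maximum of affine functions of $(x,s)$.

Let $s$ have the probability density $\kappa e^s$ on $[\beta(t_L),\beta(t_R)]$, and put $\Psi(x,\eta)=\eta+Eu(G(x,s)-\eta)$. Near the origin, integration by parts gives

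$$\Psi=\eta+u(t_R-\eta)-\kappa\int_{t_L}^{t_R}\big(e^{\beta_x(t)}-e^{\beta(t_L)}\big)w(t-\eta)\,dt.$$

The piece of slope $c_j$ is active on

$$I_j(x)=\Big[t_j+\frac{x_j}{a_{j-1}-c_j},\ \ t_j'-\frac{x_j}{c_j-a_j}\Big].$$

Thus Ψ is $C^2$ near the origin, and

$$\Psi_{x_j}=-\kappa\int_{I_j(x)}e^{\beta_x(t)}w(t-\eta)\,dt.$$

Differentiating again shows that $\Psi_{xx}$ is diagonal. By (6.1), it is negative definite at the origin. There also $\Psi_\eta=0$ by (6.2), and $\Psi_{\eta\eta}=Ew'(G)<0$.

By the implicit function theorem, $S(G(x,s))=\max_\eta\Psi(x,\eta)$ is $C^2$ near 0, with Hessian

$$\Psi_{xx}-\Psi_{x\eta}\Psi_{x\eta}^T/\Psi_{\eta\eta}.$$

At the origin this is negative definite on a subspace of dimension $d-1$ orthogonal to $\Psi_{x\eta}$. Map $[0,1]^{d-1}$ linearly onto a small cube in this subspace, $\xi\mapsto x(\xi)$. Then $\Sigma(\xi)=S(G(x(\xi),s))$ is μ-strongly concave for some $\mu\in(0,1]$.

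*Step 2: the instances.* Let $H\ge1+\max|G|$. Take the decision variables $(a,\xi)$ with $|a|\le H$, and put

$$g_1=G(x(\xi),s)-a,\qquad g_0=a-\Sigma(\xi)-B(\xi),$$

where $B$ is chosen below. Rescale $a$ and $s$ to $[0,1]$. Any point with $a=H$ is a Slater point. We have

$$a+P_\phi(a,\xi)=a+\sup_{y\ge0}\{S(yG)-ya\}\ge\Sigma(\xi).$$

Equality holds when $a$ is a supergradient of $y\mapsto S(yG)$ at $y=1$, and such an $a$ lies in $[-H,H]$. Thus $\min_a(a+P_\phi)=\Sigma$, and $P_\phi$ is not convex. After minimizing over $a$, the objective is $-B(\xi)$.

Put $r=4\sqrt{\varepsilon/\mu}$. The cube contains $N=\lfloor1/(2r)\rfloor^{d-1}$ disjoint open balls of radius $r$, with centers $\xi_i$. In instance $i$ take

$$B(\xi)=2\varepsilon\big(1-|\xi-\xi_i|^2/r^2\big)_+^2.$$

This function is $C^1$, and its second directional derivatives are at most $16\varepsilon/r^2=\mu$. So $g_0$ is convex, and the size is bounded independently of ε and $i$. Every ε-optimal point has its ξ in ball $i$.

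Fix the random choices of an algorithm that makes $Q$ calls, and run it with $B=0$. It can succeed on instance $i$ only if one of these calls, or the output, lies in ball $i$. Averaging over $i$ and over the random choices gives $Q+1\ge2N/3$. □

**Lemma 6.2.** If (4.4) fails, there are balanced chains of every length.

*Proof.* The risk aversion $A$ is nonincreasing and nonconstant. Let $A_->A_+\ge0$ be its limits at $t_*$ and at $+\infty$.

*Case 1: $A_-=\infty$.* Build the chain from right to left, inside $t<0$. Given $a_j$, choose $t_j'$ to the left of the points already chosen, with $\bar A:=A(t_j')>a_j$. Choose any $t_j\in(t_*,t_j')$. Since $A\ge\bar A$ on $[t_j,t_j']$,

$$\frac{1}{e^{ct_j'}w(t_j')}\int_{t_j}^{t_j'}e^{ct}w\,dt\ \ge\ \frac{1-e^{-(c-\bar A)(t_j'-t_j)}}{c-\bar A}.$$

For large $c$ the right side exceeds $1/(c-a_j)$. Take such a $c$ as $c_j$. Then (6.1) holds for large $a_{j-1}$. The chain is balanced because $t_d'<0$.

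From now on $A_-<\infty$, so $t_*=-\infty$. Suppose that $A$ converged exponentially fast at both ends. Then $A_+>0$, since $w(\infty)=0$, and $w(t)\asymp e^{-A_\pm t}$ at $\pm\infty$. This would give (4.4). So exponential convergence fails at one end at least.

*Case 2: it fails at $+\infty$.* Put $\tilde w(t)=e^{A_+t}w(t)$ and $p=-\tilde w'/\tilde w=A-A_+$. For every $\kappa>0$,

$$\int^\infty e^{\kappa t}p\,\tilde w\,dt=\infty.$$

Indeed $\tilde w(t)=e^{-o(t)}$ and $p$ is nonincreasing, so convergence would imply $p(t)=O(e^{-\kappa t/2})$.

Build the chain from left to right, starting with $a_0\in(A_+,A_-)$. Given $a_{j-1}=A_++2\kappa$, put $c_j=A_++\kappa$ and choose $t_j$ beyond the preceding points. Choose $t_j'$ so large that

$$\int_{t_j}^{t_j'}e^{\kappa t}p\,\tilde w\,dt>2e^{\kappa t_j}\tilde w(t_j).$$

Integration by parts turns this into (6.1) with $a_j=A_+$. The inequality is strict, so it persists for some $a_j\in(A_+,c_j)$. Since $a_0<A_-$, we have $\int_{-\infty}^0e^{a_0t}w\,dt=\infty$, and the chain is balanced.

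*Case 3: it fails at $-\infty$.* Apply the construction of Case 2, on $t>0$, to $\tilde w(t)=e^{-A_-t}w(-t)$, for which $p(t)=A_--A(-t)$. Reflect the points, and replace each slope κ used for $\tilde w$ by $A_--\kappa$. This preserves (6.1). The new slopes are positive if the initial one is small, and the chain lies in $t<0$. □

**Theorem 6.1.** Let φ be smooth, with τ monotone.

(a) $P_\phi$ is convex for all jointly convex $g$ and all log-concave $b$ if and only if τ is nondecreasing.

(b) In the model of Section 5, the following are equivalent:

1. $(\mathrm{DP})_\phi$ has a fully polynomial scheme.
2. φ has finite rank.
3. τ is nondecreasing or satisfies (4.4).

*Proof.* (a) Sufficiency is Example 3.1 with Theorem 3.1. Now let τ be nonincreasing and nonconstant. If $\phi(0)<\infty$, then (3.2) fails for large $z$, and Example 3.2 applies. If $\phi(0)=\int_0^1\tau=\infty$, then (4.4) fails, and Lemmas 6.1 and 6.2 apply.

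(b) Condition 3 implies 2 by Example 3.1 and Lemma 4.2. Condition 2 implies 1 by Theorem 5.1. If 3 fails, Lemmas 6.1 and 6.2 give, for every $d$, instances of fixed size and dimensions that need $\Omega(\varepsilon^{-(d-1)/2})$ calls as $\varepsilon\to0$. No single polynomial bounds all of these. □

The last result shows that the squared logarithm in Theorem 5.1(a) is optimal, and that the dependence on $Z_\phi$ cannot be removed.

**Theorem 6.2.** Work in the model of Section 5, with ε small. The constants $c>0$ depend on the kernel.

(a) For a power divergence of order $\alpha<1$, the cost $\operatorname{poly}(n,k,m)\exp O(\log^2(R/\varepsilon))$ suffices. At least $\exp(c\log^2(1/\varepsilon))$ oracle calls are needed, already for $k=m=1$ and $n,R=O(\log(1/\varepsilon))$.

(b) Let φ be the smooth kernel with $w(t)=e^{t^2-t}$ for $t\le0$ and $w(t)=e^{-t}$ for $t\ge0$, so that $\phi(z)\sim z\sqrt{\log z}$. At least $\exp(\varepsilon^{-c})$ calls are needed, already for $k=m=1$ and $n,R\le1/\varepsilon$.

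*Proof.* The upper bound is Theorem 5.1(a), since $Z_\phi(T)=O(T^{1/(1-\alpha)})$.

For the lower bounds we estimate μ in Lemma 6.1. Suppose that $K\ge d$ has the following two properties:

- On the ball of radius $1/K$, the second derivatives of Ψ are bounded by $K$ and are $K$-Lipschitz.
- At the origin, $\Psi_{\eta\eta}$ and all $\Psi_{x_jx_j}$ are at most $-1/K$.

Then $\eta(x)$ and the Hessian in Step 1 of that lemma are $K^{O(1)}$-Lipschitz on a ball of radius $K^{-O(1)}$. Hence we may take $\mu=K^{-O(1)}$.

(a) Here $w$ is a constant times $(t-t_*)^{-1/(1-\alpha)}$. So (6.1) is preserved when all distances to $t_*$ are divided by Λ and all slopes are multiplied by Λ. Take a chain of length one from Case 1 of Lemma 6.2, and a large fixed Λ. Its copies under $1,\Lambda,\dots,\Lambda^{d-1}$ form a chain of length $d$. In each gap we use the final slope of the copy on the left, which only strengthens (6.1) for the copy on the right.

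Take $t_L$ halfway between $t_*$ and the first point. The function β increases by $O(1)$ on each of its pieces within $[t_L,0]$. On that interval, therefore, $e^\beta$ and $w$ lie between $e^{-O(d)}$ and $e^{O(d)}$. The last slope is fixed, so (6.2) gives $t_R=O(d)$. Consequently $\kappa\ge e^{-O(d)}$ and $R=O(d)$.

The lengths of the pieces, the differences of consecutive slopes, the margins in (6.1), and $|w'|$ and $|w''|$ on $[t_L,t_R]$ all lie between $e^{-O(d)}$ and $e^{O(d)}$. Thus $K=e^{O(d)}$, and $\mu\ge e^{-Cd}$ for some $C$. Apply Lemma 6.1 with $d=\lfloor\log(1/\varepsilon)/(2C)\rfloor$.

(b) Let β interpolate $t-t^2$ linearly at $0,-2,\dots,-4d-2=:t_L$, and extend it linearly. Consecutive slopes differ by 4, and the last slope is 3. On $[t_L,0]$ the product $e^\beta w$ lies in $[1/e,1]$, and it equals 1 at the knots. Since $2/e>\frac14+\frac14$, the intervals $[-4j,-4j+2]$, $1\le j\le d$, form a chain.

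We have $\int_{t_L}^0w\,de^\beta=O(d^2)$. So (6.2) gives $t_R=O(\log d)$ and $1/\kappa=O(d^2)$, and the size is $R=O(d^2)$. At the origin,

$$\Psi_{x_jx_j}\le-\kappa/5,\qquad \Psi_{\eta\eta}=-E[A(G)w(G)]\le-1.$$

Within distance $1/d$ of any $t\in[t_L,t_R]$, the functions $w$, $|w'|$ and $|w''|$ are $O(d^2)\,w(t)$. Together with $Ew(G)=1$ and $e^\beta w\le1$ on the chain, this gives $K=d^{O(1)}$.

Hence $\mu\ge d^{-C}$ for some $C>2$. With $d=\lfloor(256\varepsilon)^{-1/C}\rfloor$, Lemma 6.1 gives at least $\frac23\,2^{d-1}-1$ calls. □
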